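# A Short Proof of the Degree Theorem for Generalized Nash Games with Shared Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study Nash games whose closed convex strategy sets are coupled by a closed convex shared constraint. For smooth objectives, each convex in its player's own strategy, the generalized Nash equilibria (GNE) and the variational equilibria (VE) are the zeros of two natural maps. Kulkarni and Shanbhag showed that these maps have the same Brouwer degree on a bounded open set whenever the degrees are well defined. A simpler proof is given here. Both maps are obtained from one convex function, by minimizing it either jointly or player by player, and the theorem follows from the convexity of one sublevel set. The proof uses neither the variational inequality for projections nor the fact that every VE is a GNE. The latter is recovered as a by-product.**

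## I. INTRODUCTION

This paper is about the relation between two solution concepts for games with a shared constraint. Let $\mathcal N=\{1,\dots,N\}$ be the set of players. Player $i$ has a strategy set $U_i\subseteq\mathbb R^{m_i}$ and an objective $\varphi_i:\mathbb R^m\to\mathbb R$, where $m=\sum_i m_i$. Put $U=\prod_iU_i$, and write $(y_i,x^{-i})$ for the tuple $x$ with its $i$th block replaced by $y_i$. A shared constraint $\mathbb C\subseteq\mathbb R^m$ determines the sets
$$K_i(x^{-i})=\{y_i\in\mathbb R^{m_i} : (y_i,x^{-i})\in\mathbb C\},\qquad K(x)=\prod_{i\in\mathcal N}K_i(x^{-i}).$$
Let $F=(\nabla_1\varphi_1,\dots,\nabla_N\varphi_N)$.

*Definition 1.1 (GNE and VE):* A point $x\in\mathbb C\cap U$ is a *generalized Nash equilibrium* if each $x_i$ minimizes $\varphi_i(\cdot,x^{-i})$ over $K_i(x^{-i})\cap U_i$. It is a *variational equilibrium* if $F(x)^T(y-x)\ge0$ for all $y\in\mathbb C\cap U$.

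These games go back to Rosen [3]. Facchinei, Fischer and Piccialli [4] proved that every VE is a GNE. Kulkarni and Shanbhag [1] asked when the existence of a GNE implies that of a VE. Their main result, [1, Theorem 9], is that the natural maps of the two problems have equal Brouwer degrees when these are well defined. They develop the resulting theory of refinement in [2].

The proof in [1] is the simplest one known to us, and our comparison is with that text only. It joins the two maps by a straight-line homotopy and excludes a zero $z$ on the boundary by three separate arguments.

**(a)** At the VE end of the homotopy, it invokes the theorem of [4], together with the identification of equilibria with zeros of natural maps.

**(b)** At intermediate times, it averages the players' unilateral deviations and then forms a second convex combination to show that $z\in\mathbb C$.

**(c)** It applies the variational inequality for projections twice and obtains a contradiction from the signs of two inner products with $F(z)$.

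We show that **(a)** and **(c)** can be removed. The points averaged in **(b)**, apart from $z$ itself, already lie in a convex set that does not contain $z$. A single average therefore gives the contradiction, at every time of the homotopy and whether or not $z$ is feasible.

The homotopy and the idea of averaging unilateral deviations are taken from [1]. Collecting the players' problems into one function is an idea of Nikaidô and Isoda [5], also used in [3]. Averaging block updates of a convex function is familiar from parallel optimization; see, for example, [6]. Our contribution is the observation that a strict sublevel set makes this averaging the entire proof.

Section II contains the proof. Section III, on which the proof does not depend, explains when the degrees are well defined.

### A. Background

*Assumption 1:* The sets $\mathbb C,U_1,\dots,U_N$ are closed and convex, and $F:\mathbb R^m\to\mathbb R^m$ is continuous.

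This is implied by the standing assumption of [1]. We do not need $\mathbb C$ to have interior points, and in Theorem 2 the map $F$ need not come from a game.

*1) Natural maps:* For a nonempty closed convex set $D$, let $\Pi_D(w)$ be the unique point of $D$ nearest to $w$. Wherever the sets involved are nonempty, define
$$P(v)=\Pi_{\mathbb C\cap U}(v-F(v)),\qquad Q(v)=\Pi_{K(v)\cap U}(v-F(v)).$$
The natural maps are
$$\mathbf F^{\rm nat}_{\mathbb CU}(v)=v-P(v),\qquad \mathbf F^{\rm nat}_{KU}(v)=v-Q(v).$$
If each $\varphi_i$ is $C^1$ and convex in $x_i$, their zeros are the VEs and the GNEs, respectively [7]. We use this fact only in Corollary 3, to express the results in terms of games.

*2) Brouwer degree:* Let $\Omega\subset\mathbb R^m$ be open and bounded. As in [1], the integer $\deg(G,\Omega,0)$ is *well defined* when $G:\overline\Omega\to\mathbb R^m$ is continuous and has no zero on $\partial\Omega$. We need two standard properties [8].

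1. (*Homotopy invariance*) If $H:[0,1]\times\overline\Omega\to\mathbb R^m$ is continuous and has no zero on $[0,1]\times\partial\Omega$, then $\deg(H(t,\cdot),\Omega,0)$ does not depend on $t$.
2. (*Solvability*) If $\deg(G,\Omega,0)\ne0$, then $G$ has a zero in $\Omega$.

## II. THE DEGREE THEOREM

### A. The structure of the two projections

For $z\in\mathbb R^m$, define the convex function
$$f_z(y)=\begin{cases}\|y-(z-F(z))\|^2,&y\in\mathbb C\cap U,\\ +\infty,&\text{otherwise.}\end{cases}$$
By definition, $P(z)$ minimizes $f_z$. The blocks of $Q(z)$ minimize the same function one player at a time.

*Lemma 1:* Let Assumption 1 hold, let $z\in U$ with $K(z)\cap U\neq\emptyset$, and put $q=Q(z)$. If $q_i\ne z_i$, then
$$f_z(q_i,z^{-i})<f_z(z).$$

*Proof:* Since $z\in U$, the function $y_i\mapsto f_z(y_i,z^{-i})$ is finite exactly on $K_i(z^{-i})\cap U_i$. On that set it equals $\|y_i-(z_i-F_i(z))\|^2$ plus a constant. Projection onto a product set acts block by block, so $q_i$ is the unique minimizer of this function. ■

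### B. Equality of the degrees

The following is Theorem 9 of [1]. Continuity of $K$, which serves there only to make $\mathbf F^{\rm nat}_{KU}$ continuous, is not assumed.

*Theorem 2:* Let Assumption 1 hold, and let $\Omega$ be an open bounded set such that both natural maps are defined and continuous on $\overline\Omega$. If $0\notin\mathbf F^{\rm nat}_{KU}(\partial\Omega)$, then $0\notin\mathbf F^{\rm nat}_{\mathbb CU}(\partial\Omega)$ and
$$\deg(\mathbf F^{\rm nat}_{KU},\Omega,0)=\deg(\mathbf F^{\rm nat}_{\mathbb CU},\Omega,0).$$

*Proof:* Consider the homotopy $H(t,v)=v-tP(v)-(1-t)Q(v)$. Since $Q$ has no fixed point on $\partial\Omega$, it suffices to show, for every $t\in[0,1]$, that
$$z=tP(z)+(1-t)Q(z)\quad\Longrightarrow\quad z=Q(z).\tag{1}$$
Let $z$ satisfy the left side, and put $p=P(z)$ and $q=Q(z)$. Then $z\in U$, because $p,q\in U$.

Suppose that $I=\{i: q_i\ne z_i\}$ is nonempty. The convex set
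$$S=\{y: f_z(y)<f_z(z)\}$$
contains $(q_i,z^{-i})$ for each $i\in I$, by Lemma 1. It therefore also contains the minimizer $p$ of $f_z$. Splitting $q-z$ into its blocks gives
$$0=t(p-z)+(1-t)\sum_{i\in I}\big((q_i,z^{-i})-z\big).$$
The coefficients are nonnegative and not all zero, so $z$ is a weighted average of points of $S$. Hence $z\in S$, that is, $f_z(z)<f_z(z)$. This contradiction proves (1). ■

The value $f_z(z)=+\infty$ is allowed, in which case $S=\mathbb C\cap U$. This is why no separate feasibility step is needed.

The theorem of [4] and the refinement result [1, Theorem 10] follow at once.

*Corollary 3:* Let Assumption 1 hold, with each $\varphi_i$ of class $C^1$ and convex in $x_i$.

1. Every VE is a GNE.
2. If $\Omega$ satisfies the hypotheses of Theorem 2 and $\deg(\mathbf F^{\rm nat}_{KU},\Omega,0)\neq0$, then $\Omega$ contains a VE.

*Proof:* 1) The proof of (1) applies at any point where $P$ and $Q$ are defined. A VE $z$ is such a point, since it lies in $\mathbb C\cap U$ and hence in $K(z)\cap U$. Take $t=1$.

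2) Apply Theorem 2 and solvability. ■

## III. WHEN THE DEGREES ARE WELL DEFINED

Theorem 2 asks that the natural maps be defined and continuous on $\overline\Omega$. This is part of the definition of their degrees, so the theorem covers every case in which the equality in [1] has a meaning.

In [1] the result is announced for degrees that are well defined, while the displayed statement assumes that $K$ is continuous on $\operatorname{dom}(K)=\{v:K(v)\ne\emptyset\}$ and that $\overline\Omega\subseteq\operatorname{dom}(K)$. This section relates the two formulations.

### A. A sufficient condition

The map $P$ is continuous whenever $\mathbb C\cap U\ne\emptyset$, since projection onto a fixed closed convex set is continuous. For $Q$ there is a standard criterion (cf. [7]), which we prove for completeness. Recall that a set-valued map $M$ is *lower semicontinuous* on $X$ if, whenever $v^k\to v$ in $X$, every point of $M(v)$ is a limit of points $y^k\in M(v^k)$.

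*Lemma 4:* Let Assumption 1 hold. If $v\mapsto K(v)\cap U$ has nonempty values and is lower semicontinuous on $X$, then $Q$ is continuous on $X$.

*Proof:* Let $v^k\to v$ in $X$, and put $w^k=v^k-F(v^k)$ and $w=v-F(v)$. Choose $y^k\in K(v^k)\cap U$ with $y^k\to Q(v)$. Then
$$\|Q(v^k)-w^k\|\le\|y^k-w^k\|\to\|Q(v)-w\|.$$
Thus $Q(v^k)$ is bounded, and each of its cluster points is at least as near to $w$ as $Q(v)$ is. Each cluster point lies in $K(v)\cap U$, because $\mathbb C$ and $U$ are closed, and so equals $Q(v)$. ■

In particular, when $U=\mathbb R^m$, the displayed hypotheses of [1, Theorem 9] by themselves make both degrees well defined.

### B. The role of the individual strategy sets

For general $U$, the proviso that the degrees be well defined cannot be omitted, here or in [1]. The following example adapts the familiar oblique cone with discontinuous sections. See [9] for related continuity questions in shared-constraint games.

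Take two players with $x_1=(a,b)\in\mathbb R^2$ and $x_2=s\in\mathbb R^2$. Let $B$ be the closed unit disc, let $e=(1,0)$, and put
$$X=[0,1]\times[0,3]\times B,\qquad \mathbb C=\{(a,b,s)\in X:\|s-ae\|\le1-a+b\}.$$
Then $\mathbb C$ is compact and convex with nonempty interior, and $\operatorname{dom}(K)=X$. The map $K$ has a compact graph, so it is upper semicontinuous. It is also lower semicontinuous on $X$. After a small change of $s$, player 1 regains feasibility by raising $b$ slightly. After a small change of $(a,b)$, player 2 does so by moving $s$ slightly toward $ae$.

Now take
$$U_1=\mathbb R\times\{0\},\quad U_2=\mathbb R^2,\quad \varphi_1=\tfrac12\|x_1-e\|^2,\quad\varphi_2=0,$$
and $\Omega=(0,1)\times(1,2)\times\operatorname{int}B$. The map $Q$ is defined on $X$, since $(0,0)\in K_1(s)\cap U_1$ for all $s\in B$. It has no fixed point in $\overline\Omega$, which is disjoint from $U$. So the displayed hypotheses of [1, Theorem 9] hold.

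However, for $\|s\|=1$ and $b=0$, the inequality defining $\mathbb C$ becomes $a(1-e^Ts)\le0$. The first block of $Q$ is therefore $e$ when $s=e$, and $(0,0)$ at every other point of the unit circle. Thus $\mathbf F^{\rm nat}_{KU}$ is discontinuous on $\overline\Omega$. If instead $U_1=\{e\}$, it is not defined at any point of $\Omega$.

## IV. CONCLUSIONS

We have derived the equality of the GNE and VE degrees, whenever they are well defined, from homotopy invariance, uniqueness of nearest points and the convexity of one sublevel set.

The argument makes no use of the inner product. It remains valid if the squared distance in $f_z$ is replaced by $\sum_i g_i(y_i;z)$, with each $g_i$ real-valued and convex in $y_i$, provided the resulting minimizers $P(z)$ and $Q(z)$ exist, are unique and are continuous on $\overline\Omega$. It does not decide when the common degree is nonzero, which is the additional information needed to produce a VE.

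## REFERENCES

[1] A. A. Kulkarni and U. V. Shanbhag, "New insights on generalized Nash games with shared constraints: Constrained and variational equilibria," in **Proceedings of the IEEE Conference on Decision and Control**, 2009.

[2] A. A. Kulkarni and U. V. Shanbhag, "On the variational equilibrium as a refinement of the generalized Nash equilibrium," **Automatica**, vol. 48, no. 1, pp. 45–55, 2012.

[3] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave n-person games," **Econometrica**, vol. 33, no. 3, pp. 520–534, 1965.

[4] F. Facchinei, A. Fischer, and V. Piccialli, "On generalized Nash games and variational inequalities," **Operations Research Letters**, vol. 35, no. 2, pp. 159–164, 2007.

[5] H. Nikaidô and K. Isoda, "Note on non-cooperative convex games," **Pacific Journal of Mathematics**, vol. 5, pp. 807–815, 1955.

[6] M. C. Ferris and O. L. Mangasarian, "Parallel variable distribution," **SIAM Journal on Optimization**, vol. 4, no. 4, pp. 815–832, 1994.

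[7] F. Facchinei and J.-S. Pang, **Finite-Dimensional Variational Inequalities and Complementarity Problems**, vol. I. Springer, 2003.

[8] I. Fonseca and W. Gangbo, **Degree Theory in Analysis and Applications**. Clarendon Press, 1995.

[9] A. Dreves and C. Kanzow, "Nonsmooth optimization reformulations characterizing all solutions of jointly convex generalized Nash equilibrium problems," **Computational Optimization and Applications**, vol. 50, pp. 23–48, 2011.
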